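# Exact Bandwidth Conditions for Strong Consistency of Regression Estimates with Non-Integrable Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nadaraya-Watson estimate is known to remain strongly pointwise consistent for certain non-integrable kernels. We ask whether anything is gained by using one. Consider kernels, continuous under dilation, whose tail is $\|u\|^{-d}$ times a monotone factor of logarithmic type. Let $M(t)$ be the order of the mass of the kernel in the ball of radius $t$, and put $\Lambda(n)=1+\int_1^n dt/(tM(t))$. We prove almost sure convergence at almost every point, for every design and every response with a finite moment of order $p>1$, provided that $h\to0$ and $nh^dM(1/h)\ge c\Lambda(n)^{1/(p-1)}$. The last condition is necessary when its left side is monotone. If $M(t)$ grows at least like a power of $\log t$, we obtain the corresponding exact conditions for exponential moments and for bounded responses. In particular, $nh^d$ may tend to zero. Moreover, for these kernels and a moment of order $p>1$, weak consistency implies strong consistency for all bandwidth sequences tending to zero if and only if $\Lambda$ is bounded.

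**Keywords:** Kernel Regression Estimator; Non-Integrable Kernel; Bandwidth; Strong Pointwise Consistency; Integral Test

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed in $R^d\times R$, with $E|Y|<\infty$, and let $\mu$ be the law of $X$. The estimate of $m(x)=E(Y|X=x)$ proposed by Nadaraya ([1]) and Watson ([2]) is

$$m_n(x)=\frac{\sum_{i=1}^nY_iK((X_i-x)/h_n)}{\sum_{i=1}^nK((X_i-x)/h_n)}.\tag{1.1}$$

We study Borel kernels at the border of integrability. Assume that

$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|),\tag{1.2}$$

where $c_1,c_2>0$, $\|\cdot\|$ is a norm, and $H$ is positive, bounded and nonincreasing on $[0,\infty)$. Assume also that $L(t)=t^dH(t)$ satisfies

$$L\text{ is monotone and }L(t^2)\asymp L(t)\text{ for large }t,\tag{1.3}$$

where $\asymp$ means that the ratio lies between two positive constants, and that

$$\sup_u|K(ru)/K(u)-1|\to0\quad\text{as }r\to1.\tag{1.4}$$

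The model example is $K_a(u)=(1+\|u\|)^{-d}\log^a(e+\|u\|)$, $a\in R$, which is integrable only for $a<-1$. The bandwidths are nonrandom and satisfy

$$h_n\to0\quad\text{as }n\to\infty.\tag{1.5}$$

Call $m_n$ *strongly consistent on a class* of distributions if, for every member of the class,

$$m_n(x)\to m(x)\quad\text{a.s. for }\mu\text{-almost all }x.\tag{1.6}$$

Call it *weakly consistent* if the same holds in probability. We consider the class $\mathcal L_p$ defined by $E|Y|^p<\infty$, the class $\mathcal E_\lambda$ defined by $E\exp(t|Y|^\lambda)<\infty$ for some $t>0$, and the class $\mathcal E_\infty$ of bounded $Y$. In all of them $\mu$ is arbitrary.

For compactly supported kernels, (1.6) was obtained by Devroye ([3]) on $\mathcal E_\infty$ and by Zhao and Fang ([4]) on $\mathcal L_p$, $p>1$. Greblicki, Krzyżak and Pawlak ([5]) admitted, for bounded $Y$, any profile with $t^dH(t)\to0$, integrable or not. Cui and Wei ([6]) extended this to $\mathcal L_p$ when $nh_n^d/(n^{1/p}\log n)\to\infty$, and to $\mathcal E_\lambda$ when $nh_n^d/(\log n)^{1+1/\lambda}\to\infty$. Kozek, Leslie and Schuster ([7]) investigated how far the assumptions behind (1.6) can be weakened. Under local assumptions on the design density and the conditional moments, Dony and Einmahl ([8]) brought the required size of $nh_n^d$ down to $\log\log n$ or a power of $\log n$.

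All these results need $nh_n^d\to\infty$, and none draws any benefit from non-integrability. A hint that there is one comes from Devroye, Györfi and Krzyżak ([9]). Their Hilbert kernel $\|u\|^{-d}$ uses no bandwidth and gives convergence in probability when $X$ has a density and $Y$ is bounded, although almost sure convergence fails. In this paper we determine the benefit for almost sure convergence and arbitrary designs. Put

$$M(t)=1+\int_1^t\frac{L(s)}s\,ds,\qquad\Lambda(t)=1+\int_1^t\frac{ds}{sM(s)},\qquad N_n=nh_n^dM(1/h_n).\tag{1.7}$$

We call the bandwidths *regular* if $N_n\asymp N_n'$ for some monotone sequence $N_n'$.

**Theorem 1.1** Assume (1.2)-(1.5) and let $p>1$. If

$$\liminf_{n\to\infty}N_n/\Lambda(n)^{1/(p-1)}>0,\tag{1.8}$$

then $m_n$ is strongly consistent on $\mathcal L_p$. For regular bandwidths, (1.8) is also necessary.

**Theorem 1.2** Assume (1.2)-(1.5), that $\Lambda$ is unbounded, and that $M(t)\ge(\log t)^b$ for some $b>0$ and all large $t$. Let $0<\lambda\le\infty$, with $1/\infty=0$. If

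$$N_n/(\log\Lambda(n))^{1/\lambda}\to\infty,\tag{1.9}$$

then $m_n$ is strongly consistent on $\mathcal E_\lambda$. For regular bandwidths, (1.9) is also necessary.

**Theorem 1.3** Assume (1.2)-(1.4). If

$$\int_1^\infty\frac{dt}{tM(t)}<\infty,\tag{1.10}$$

then the following are equivalent for every sequence satisfying (1.5):

(a) $\liminf N_n>0$;

(b) $m_n$ is weakly consistent on $\mathcal E_\infty$;

(c) $m_n$ is strongly consistent on $\mathcal L_p$ for every $p>1$.

If (1.10) fails, there is a sequence satisfying (1.5) for which $m_n$ is weakly but not strongly consistent on every $\mathcal L_p$, $p>1$.

In (1.8), (1.9) and (a), $M(1/h_n)$ may be replaced by $M(n)$. Indeed, the two versions of $N_n$ are comparable when $n^{-2}\le h_n\le n^{-1/(2d)}$; both exceed $\sqrt n$ for larger $h_n$, and both tend to zero for smaller $h_n$. For $K_a$, condition (1.8) therefore says that $nh_n^d$ is at least a constant times the last column below.

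| $a$ | $M(n)\asymp$ | $\Lambda(n)\asymp$ | critical order of $nh_n^d$ on $\mathcal L_p$ |
|---|---|---|---|
| $a<-1$ | $1$ | $\log n$ | $(\log n)^{1/(p-1)}$ |
| $a=-1$ | $\log\log n$ | $\log n/\log\log n$ | $(\log n)^{1/(p-1)}(\log\log n)^{-p/(p-1)}$ |
| $-1<a<0$ | $(\log n)^{1+a}$ | $(\log n)^{-a}$ | $(\log n)^{-1-ap/(p-1)}$ |
| $a=0$ | $\log n$ | $\log\log n$ | $(\log\log n)^{1/(p-1)}/\log n$ |
| $a>0$ | $(\log n)^{1+a}$ | $1$ | $(\log n)^{-1-a}$ |

The kernels with $a<0$ are among those allowed in [6]. Already for $-1+1/p<a<0$, the requirement $nh_n^d/(n^{1/p}\log n)\to\infty$ is replaced by one that permits $nh_n^d\to0$. For bounded $Y$ and $a>-1$, the condition $nh_n^d(\log n)^{1+a}\to\infty$ suffices, with no iterated logarithm. For $a>0$ the threshold does not depend on $p$ at all. The case $p=1$, and kernels with lighter tails than (1.3) allows, are not treated here.

## 2. Proof of the Theorems

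The letters $c,C$ stand for positive constants that may change from line to line; we write $c(x),C(x)$ when they depend on $x$. "For a.e. $x$" refers to $\mu$, and $I(\cdot)$ is an indicator. Since $H(2t)\asymp H(t)$, we may take $\|\cdot\|$ to be the $l_\infty$ norm. Let $S(x,r)$ be the closed ball. We may assume $h_n\le1/2$, and we define $j(n)$ by $2^{-j(n)-1}<h_n\le2^{-j(n)}$.

For integers $s,j\ge0$ put

$$w_s=L(2^s),\qquad M_j=\sum_{s=0}^jw_s\asymp M(2^j),\qquad\Lambda_j=\sum_{i=0}^j\frac1{M_i}\asymp\Lambda(2^j).$$

By (1.3), $w_s\asymp w_{s'}$ for $s\le s'\le2s+1$. Hence, for some $\kappa>0$ and all $r,s\ge0$,

$$\begin{gathered}c(1+s)^{-\kappa}\le w_{r+s}/w_r\le C(1+s)^\kappa,\qquad M_{r+s}\le C(1+s)^\kappa M_r,\\M_{2r+1}\le CM_r,\qquad(r+1)w_r\le CM_r.\end{gathered}\tag{2.1}$$

Since $M_j$ increases, also $\Lambda_{2r+1}\le2\Lambda_r$ and $M_r\Lambda_r\ge r+1$. If $\liminf N_n>0$, then $j(n)\le2\log_2n+C$, so that

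$$M(1/h_n)\le CM(n),\qquad\Lambda_{j(n)}\le C\Lambda(n).\tag{2.2}$$

For $2^{-j-1}\le h\le2^{-j}$, (2.1) gives

$$K(u/h)\asymp H_j(u):=H(2^j\|u\|)\asymp\sum_{s\ge0}2^{-sd}w_sI(\|u\|\le2^{s-j}).\tag{2.3}$$

The design enters through the following functions of $x$ in the support of $\mu$:

$$\phi_j=2^{jd}\mu(S(x,2^{-j})),\qquad D_j=\sum_{s=0}^jw_s\phi_{j-s},\qquad R_j=\frac{D_j}{M_j},\qquad\theta_j=\frac{\phi_j}{D_j}\le\frac1{w_0}.$$

Thus $R_j$ is a smoothed local density, and $\theta_j$ measures the share of the kernel mass lying within one bandwidth of $x$. By (2.3), for the same $h$,

$$c2^{-jd}D_j\le EK((X-x)/h)\le C2^{-jd}(D_j+w_j).\tag{2.4}$$

The first lemma is a form of Doob's maximal inequality. It says that a high local density is likely to persist at all smaller scales.

**Lemma 2.1** (i) For a.e. $x$, $\inf_j\phi_j(x)>0$, and hence $R_j(x)\ge c(x)$.

(ii) Let $\beta_j\in(0,\infty]$ for $j\ge0$, and let $\delta>0$. Outside a set of $\mu$-measure at most $9^d\delta$, the following holds. If $\phi_j(x)\ge\beta_j$, then there is $i\le j$ with $\beta_i<\infty$ such that $\phi_k(x)>\delta\beta_i$ for all $k\ge i$.

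**Proof.** We use half-open dyadic cubes of generations $j\ge0$. Let $|Q|$ be the volume of $Q$, and $3Q$ the union of $Q$ and its neighbours of the same generation. The cube $Q_j(x)$ of generation $j$ containing $x$ satisfies $Q_j(x)\subset S(x,2^{-j})\subset3Q_j(x)$.

Inside a given cube $Q$, the union of the dyadic cubes $Q'$ with $\mu(Q')\le t|Q'|$ has $\mu$-measure at most $t|Q|$, because the maximal ones are disjoint. Letting $t\to0$ gives (i).

Call a cube $Q$ of generation $i$ heavy if $\mu(Q)\ge3^{-d}\beta_i|Q|$. For each maximal heavy $Q$, of generation $i$, remove the dyadic cubes $Q'\subset3Q$ of generation at least $i$ with $\mu(Q')\le\delta\beta_i|Q'|$. This removes measure at most $3^d\delta\beta_i|Q|\le9^d\delta\mu(Q)$, hence at most $9^d\delta$ in total.

If $\phi_j(x)\ge\beta_j$, one of the $3^d$ cubes forming $3Q_j(x)$ is heavy. So $x\in3Q$ for a maximal heavy $Q$ of some generation $i\le j$. If $x$ was not removed, then $\phi_k(x)\ge\mu(Q_k(x))/|Q_k(x)|>\delta\beta_i$ for all $k\ge i$. ∎

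**Lemma 2.2** Let $f$ be $\mu$-integrable. For a.e. $x$, the $\mu$-averages of $|f|$ over the balls $S(x,r)$ are bounded in $r$, and

$$E[f(X)K((X-x)/h)]/EK((X-x)/h)\to f(x)\quad\text{as }h\to0.$$

**Proof.** By the differentiation theorem for arbitrary measures (see [3]), for a.e. $x$ the average of $|f-f(x)|$ over $S(x,r)$ tends to $0$ as $r\to0$. This gives the first assertion.

For the second, integrate $|f-f(x)|$ against (2.3). Given $\varepsilon>0$, choose $l$ so that these averages are below $\varepsilon$ for $r\le2^{-l}$. The terms with $s\le j-l$ contribute at most $C\varepsilon2^{-jd}D_j$. The others contribute at most $C(x,l)2^{-jd}w_j$, and $w_j\le C(x)D_j/(j+1)$. Now use (2.4). ∎

For the uniform design $\theta_j\asymp1/M_j$, so $\sum_{j\le J}\theta_j\asymp\Lambda_J$. The next lemma shows that a design can exceed this only by increasing $R_j$. The nearest-point arguments in Lemmas 2.3 and 2.5 are borrowed from the proof of the weak maximum principle in potential theory ([10], Section 2.6).

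**Lemma 2.3** Let $0<\eta\le1$. For a.e. $x$ and all $J$,

$$\sum_{j\le J}\theta_jR_j^{-\eta}\le C(x)\Lambda_J.\tag{2.5}$$

**Proof.** Let $B_l=\{j:2^l\le j<2^{l+1}\}$. Put $\chi_l=2^l/M_{2^l}$ if $L$ is ultimately nonincreasing, and $\chi_l=1$ otherwise. For $t>0$ let $F=\{j\in B_l:D_j\le t\}$. We claim that

$$\sum_{j\in F}\phi_j\le Ct\chi_l.\tag{2.6}$$

Suppose that $L$ is ultimately nonincreasing, so that $w_s\le Cw_{s'}$ for $s\ge s'$. Given $k\ge\min F$, let $k'$ be the largest element of $F$ not exceeding $k$. Then

$$\sum_{j\in F,\,j\le k}w_{k-j}\phi_j\le C\sum_{j\le k'}w_{k'-j}\phi_j=CD_{k'}\le Ct.$$

Summing over $2^l\le k<3\cdot2^l$ gives $M_{2^l}\sum_F\phi_j\le C2^lt$. In the other case $w_s\ge c$ for all $s$, and $c\sum_F\phi_j\le D_{\max F}\le t$. This proves (2.6).

If $j\in B_l$ and $\rho\le R_j<2\rho$, then $D_j\asymp\rho M_{2^l}$. By (2.6), the sum of $\theta_j$ over such $j$ is at most $C\chi_l$. Summation over dyadic $\rho$ yields

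$$\sum_{j\in B_l}\theta_jR_j^{-\eta}\le C\chi_l\big(\min_{j\in B_l}R_j\big)^{-\eta}.\tag{2.7}$$

In the first case $\sum_{2^l\le J}\chi_l\le C\Lambda_J$, and (2.5) follows from Lemma 2.1(i).

In the second case put $\alpha=1/(1+\eta)$. For $r=1,2,\dots$, apply Lemma 2.1(ii) with $\beta_j\equiv2^r$ and $\delta=2^{-(1-\alpha)r}$. The Borel-Cantelli lemma and Lemma 2.1(i) show that, for a.e. $x$,

$$\phi_k\ge c(x)\phi_j^{\alpha}\quad\text{whenever }k\ge j.$$

Let $A_l=\max_{j\le2^l}\phi_j$. Keeping only the terms $s\le2^{l-1}$ in $D_j$, we get $R_j\ge c(x)A_{l-1}^\alpha$ for $j\in B_l$, $l\ge1$.

If $A_{l+1}\le2A_{l-1}$, then for $j\in B_l$,

$$\theta_jR_j^{-\eta}=\frac{\phi_j}{M_jR_j^{1+\eta}}\le\frac{C(x)}{M_j}.$$

For every other $l$, (2.7) is at most $C(x)A_{l-1}^{-\alpha\eta}$. Along those $l$ of a given parity, $A_{l-1}$ at least doubles at each step, so their total contribution is finite. This proves (2.5). ∎

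**Lemma 2.4** Let $\gamma_j$ be positive and nondecreasing, with

$$\gamma_jM_j\ge c(1+j)^b\quad\text{for some }b>0.\tag{2.8}$$

Then $\sum_j(\theta_j/(\gamma_jR_j))^k<\infty$ for a.e. $x$ and every $k>9/b$.

**Proof.** For an integer $r\ge1$ put $F_r=\{j:\theta_j\ge\gamma_jR_j/r\}$ and $J_r=\lceil r^{9/b}\rceil$. It suffices to show that, for a.e. $x$ and all large $r$, the set $F_r$ has at most $2J_r$ elements.

Recall that $\theta_j\le1/w_0$, $\gamma_j\ge\gamma_0$ and $R_j\ge c(x)$. So for large $r$, every $j\in F_r$ satisfies

$$\gamma_j\le r^2,\qquad R_j\le r^2,\qquad\phi_j=\theta_jR_jM_j\ge M_j/r^2.$$

Apply Lemma 2.1(ii) with $\delta=r^{-2}$, taking $\beta_j=M_j/r^2$ for $j\ge J_r$ and $\beta_j=\infty$ otherwise. By the Borel-Cantelli lemma, a.e. $x$ avoids the exceptional set for all large $r$.

Suppose that $F_r$ has elements $j\ge J_r$. Using the least of them, we find $i\ge J_r$, not exceeding any of them, such that $\phi_l>M_i/r^4$ for all $l\ge i$. Writing any of these elements as $j=i+s$, we have

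$$M_sM_i/r^4\le D_j\le r^2M_j\le Cr^2M_{\max(i,s)}.$$

Hence $u=\min(i,s)$ satisfies $\gamma_uM_u\le Cr^8$. By (2.8), $u<J_r$ for large $r$. Since $i\ge J_r$, this forces $s<J_r$, which gives the required count. ∎

To reach the endpoint in (1.8) we shall integrate over $x$ with the observation held fixed. Call a compact set $G$ of diameter at most $1/2$ *good* if $\inf_{x\in G}\inf_j\phi_j(x)>0$ and the constant in (2.5) is bounded on $G$. By Lemmas 2.1 and 2.3 and the inner regularity of $\mu$, countably many good sets cover a.e. $x$.

**Lemma 2.5** Let $G$ be good, and put

$$a_j(y)=\int_G\frac{2^{jd}H_j(y-x)^{1+\eta}}{D_j(x)R_j(x)^\eta}\,\mu(dx).$$

Then $\sum_{j=1}^Ja_j(y)\le C\Lambda_J$ for all $y\in R^d$ and all $J$, where $C$ depends on $G$ and $\eta$.

**Proof.** Let $y'$ be a point of $G$ nearest to $y$. Then $\|x-y'\|\le2\|x-y\|$ on $G$, so $a_j(y)\le Ca_j(y')$. We may therefore assume $y\in G$.

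For $x\in G$, let $s$ be the least integer in $[1,j]$ with $\|x-y\|\le2^{s-1-j}$, and put $i=j-s+1$. Then $H_j(y-x)\le C2^{-sd}w_s$. For $1\le r\le i$ we have $S(y,2^{-r})\subset S(x,2^{1-r})$, so $\phi_r(y)\le2^d\phi_{r-1}(x)$. By (2.1), and since $w_i\le M_j\le CD_j(x)$,

$$D_i(y)\le w_i+C(1+s)^\kappa\sum_{r=1}^iw_{j-r+1}\phi_{r-1}(x)\le C(1+s)^\kappa D_j(x).$$

Consequently $R_i(y)\le C(1+s)^{2\kappa}R_j(x)$. The points $x$ with a given $s$ have measure at most $2^{-id}\phi_i(y)$. Thus

$$a_j(y)\le C\sum_{s=1}^j2^{-sd\eta}(1+s)^C\,\theta_{j-s+1}(y)R_{j-s+1}(y)^{-\eta}.$$

Sum over $j$ and apply (2.5) at $y$. ∎

The next proof splits the summands into large and moderate ones, in the manner of Fuk and Nagaev ([11]).

**Lemma 2.6** Let $\gamma_j$ be as in Lemma 2.4, and suppose that $N_n\ge c\gamma_{j(n)}$. Let $Y\ge0$, $0<\eta\le1$ and $EY^{1+\eta}<\infty$, and assume that

$$\sum_j\frac{E[Y^{1+\eta}I(Y>a\gamma_j)]}{M_j\gamma_j^\eta}<\infty\quad\text{for every }a>0.\tag{2.9}$$

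Then, for a.e. $x$,

$$\frac{\sum_{i=1}^nY_iK((X_i-x)/h_n)}{nEK((X-x)/h_n)}\to m(x)\quad\text{a.s.}\tag{2.10}$$

**Proof.** After multiplying $\gamma_j$ by a constant, we have $n\ge\nu_{j(n)}$, where $\nu_j=\lceil\gamma_j2^{jd}/M_j\rceil$. Fix any numbers $\tau_j\in[2^{-j-1},2^{-j}]$ and write $q_j=EK((X-x)/\tau_j)$. We show that, for a.e. $x$,

$$\sup_{n\ge\nu_j}\Big|\frac1{nq_j}\sum_{i=1}^nY_iK((X_i-x)/\tau_j)-m(x)\Big|\to0\quad\text{a.s. as }j\to\infty.\tag{2.11}$$

This implies (2.10). Indeed, for each $l\ge1$ we may apply (2.11) to the $l$ sequences $\tau_j=2^{-j-r/l}$, $0\le r<l$. By (1.4), rounding $h_n$ to this grid changes all the kernel values by factors that tend to $1$ uniformly as $l\to\infty$.

The observations with $\|X_i-x\|>1$ contribute at most

$$C\frac{w_j}{D_j}\sup_n\frac1n\sum_{i=1}^nY_i$$

to the average in (2.11), and this tends to $0$ a.s. Their expected contribution tends to $0$ as well. So it remains to treat

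$$Z=YK((X-x)/\tau_j)I(\|X-x\|\le1),$$

for which $EZ/q_j\to m(x)$ by Lemma 2.2.

Fix $\varepsilon\in(0,1)$ and $k>\max(1,9/(b\eta))$, and put $\delta=\varepsilon/k$. Write

$$T_j=\nu_jq_j\ge c\gamma_jR_j,\qquad Z'=ZI(Z\le\delta T_j),\qquad Z''=Z-Z'.$$

A bar will denote the mean over the first $n$ observations. For fixed $j$, such means form a reverse martingale in $n$.

*The large summands.* Doob's inequality gives

$$P\Big(\sup_{n\ge\nu_j}\bar Z''_n>\varepsilon q_j\Big)\le\frac{EZ''}{\varepsilon q_j}.\tag{2.12}$$

Let $G$ be good. For $x\in G$ we have $T_j\ge c\gamma_j$, so $Z''>0$ implies $Y>a\gamma_j$ for some fixed $a>0$. Therefore

$$Z''\le C\,Y^{1+\eta}I(Y>a\gamma_j)\,H_j(X-x)^{1+\eta}(\gamma_jR_j)^{-\eta}.$$

By (2.4) and Fubini's theorem,

$$\int_G\sum_{j\ge1}\frac{EZ''}{q_j}\,\mu(dx)\le C\,E\Big[Y^{1+\eta}\sum_{j\ge1}a_j(X)\gamma_j^{-\eta}I(Y>a\gamma_j)\Big].$$

The factor $\gamma_j^{-\eta}I(Y>a\gamma_j)$ is nonincreasing in $j$. By Lemma 2.5 and summation by parts, the right side is at most a constant times the series (2.9). Hence $\sum_jEZ''/q_j<\infty$ for a.e. $x$.

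*The moderate summands.* Put $v_j=EZ^{1+\eta}/(q_jT_j^\eta)$. The variable $W=Z'-EZ'$ satisfies $|W|\le\delta T_j$ and $\nu_jEW^2\le v_jT_j^2$. Bennett's estimate ([12]) gives, for $t>0$,

$$E\exp(\pm t\nu_j\bar W_{\nu_j})\le\exp\{v_j\delta^{-2}(e^{t\delta T_j}-1)\}.$$

Choose $t$ with $e^{t\delta T_j}=1+\varepsilon\delta/v_j$ (if $v_j=0$ there is nothing to prove). Doob's inequality for the reverse submartingales $\exp(\pm t\nu_j\bar W_n)$ yields

$$P\Big(\sup_{n\ge\nu_j}|\bar W_n|>\varepsilon q_j\Big)\le2\Big(\frac{ev_j}{\varepsilon\delta}\Big)^k.\tag{2.13}$$

By the first part of Lemma 2.2, applied to $E(Y^{1+\eta}|X=\cdot)$,

$$EZ^{1+\eta}\le C(x)2^{-jd}\sum_{s=0}^j2^{-sd\eta}w_s^{1+\eta}\phi_{j-s}.$$

From (2.1) we have $D_j\ge c(1+s)^{-\kappa}D_{j-s}$ and $R_j\ge c(1+s)^{-2\kappa}R_{j-s}$. Since also $\gamma_j\ge\gamma_{j-s}$ and $\theta_i\le C\theta_i^\eta$,

$$v_j\le C(x)\sum_{s=0}^j2^{-sd\eta}(1+s)^C\Big(\frac{\theta_{j-s}}{\gamma_{j-s}R_{j-s}}\Big)^\eta.$$

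Lemma 2.4 and Minkowski's inequality show that $\sum_jv_j^k<\infty$ for a.e. $x$.

Thus (2.12) and (2.13) are summable in $j$, and $EZ''/q_j\to0$. The Borel-Cantelli lemma, with $\varepsilon=1/2,1/3,\dots$, gives (2.11). ∎

For the converse statements we take $Y$ symmetric and independent of $X$, so that $m\equiv0$. Let $\mathcal F$ be the $\sigma$-field generated by all the $(X_i,|Y_i|)$, and put

$$V_n=\frac{\max_{i\le n}|Y_i|K((X_i-x)/h_n)}{\sum_{i\le n}K((X_i-x)/h_n)}.$$

Reversing the sign of the largest term shows that

$$P(|m_n(x)|\ge V_n\mid\mathcal F)\ge1/2.\tag{2.14}$$

**Lemma 2.7** If $\liminf N_n=0$, then $m_n$ is not weakly consistent on $\mathcal E_\infty$.

**Proof.** Let $Y=\pm1$. We construct disjoint intervals of integers $(i_k,j_k]$. Let $z(r)$ be the number of integers up to $r$ in their union, and put $z_k=z(j_k)$ and $j_0=z_0=0$. Given $j_{k-1}$ and $z_{k-1}$, choose $n_k>n_{k-1}$ and put

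$$j_k=j(n_k),\qquad i_k=z_{k-1}+\lfloor d^{-1}\log_2n_k\rfloor.$$

Since $\liminf N_n=0$, we can arrange that $i_k>j_{k-1}$ and

$$n_k2^{-dj_k}M_{j_k}2^{dz_{k-1}}\le w_0.\tag{2.15}$$

This also gives $i_k\le j_k$.

Let the binary digits of the coordinates of $X\in[0,1]^d$ be zero at the positions in these intervals, and independent fair bits elsewhere. A dyadic cube of generation $r$ then has mass $0$ or $2^{-d(r-z(r))}$. So $2^{dz(r)}\le\phi_r(x)\le3^d2^{dz(r)}$ for a.e. $x$.

For $i_k\le r\le j_k$ this gives $1\le n_k\mu(S(x,2^{-r}))\le6^d$. For $r<i_k$ it gives $\phi_r\le3^d2^{dz_{k-1}}$. By (2.4) and (2.15),

$$n_kEK((X-x)/h_{n_k})\le C\sum_{s\ge0}2^{-sd}w_s+Cn_k2^{-dj_k}M_{j_k}2^{dz_{k-1}}\le C_0.$$

With probability at least $1-1/e$, one of the first $n_k$ observations falls in $S(x,2^{-j_k})$, where its kernel value is at least $c$. With probability at least $3/4$, the denominator of $m_{n_k}(x)$ is at most $4C_0$. Hence $P(V_{n_k}\ge c/(4C_0))\ge1/3$, and (2.14) completes the proof. ∎

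**Lemma 2.8** Suppose that $\liminf N_n>0$. Let $X$ be uniform on $[0,1]^d$, and let $Y$ be integrable, symmetric and independent of $X$, with

$$\sum_n\frac{N_nP(|Y|>N_n)}{nM(n)}=\infty.\tag{2.16}$$

Then almost sure convergence of $m_n(x)$ to $m(x)$ fails at every $x\in[0,1]^d$.

**Proof.** The events $A_n=\{\|X_n-x\|\le h_n,\ |Y_n|>N_n\}$ are independent, and $\sum P(A_n)=\infty$ by (2.2) and (2.16). By (2.4) and Markov's inequality, for a suitable $C$ the events

$$A_n'=\Big\{\sum_{i<n}K((X_i-x)/h_n)\le CN_n\Big\}$$

have probability at least $1/2$. Also, $A_n'$ is independent of $(A_l)_{l\ge n}$. Decomposing according to the last $A_n$ that occurs, we obtain

$$P\Big(\bigcup_{n=r}^{r'}A_n\cap A_n'\Big)\ge\frac12P\Big(\bigcup_{n=r}^{r'}A_n\Big)\to\frac12\quad\text{as }r'\to\infty.$$

So $A_n\cap A_n'$ occurs infinitely often with probability at least $1/2$. On $A_n\cap A_n'$ we have $V_n\ge cN_n/(CN_n+C)\ge c'>0$. By (2.14) and Fatou's lemma, $|m_n(x)|\ge c'$ infinitely often with probability at least $1/4$. ∎

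We can now prove the three theorems. In each sufficiency part, Lemma 2.6 is applied to $Y^+$, $Y^-$ and the constant $1$, all of which belong to the class in question. Taking the quotient then gives (1.6).

**Proof of Theorem 1.1.** Assume (1.8). Take $\gamma_j=\Lambda_j^{1/(p-1)}$ and $0<\eta<\min(1,p-1)$. By (2.2), $N_n\ge c\gamma_{j(n)}$. Since $M_j\Lambda_j\ge j+1$, (2.8) holds with $b=\min(1,1/(p-1))$. As $1/M_j$ is the increment of $\Lambda_j$,

$$\sum_{j:\gamma_j<z}\frac1{M_j\gamma_j^\eta}\le Cz^{p-1-\eta}.$$

So (2.9) follows from $E|Y|^p<\infty$.

Conversely, let the bandwidths be regular and let (1.8) fail. By Lemma 2.7 we may assume $\liminf N_n>0$, and then $\max_{l\le n}N_l\le CN_n$. Choose a subsequence $n_k$ such that $y_k=2\max_{l\le n_k}N_l$ satisfies $\Lambda(n_k)\ge4^ky_k^{p-1}$. Define

$$\psi(t)=\sum_{k\ge1}2^{-k}y_k^{1-p}I(t<y_k),\qquad P(|Y|>t)=\min(1,\psi(t)/t),\quad t>0.$$

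Then $E|Y|^p\le p\int_0^\infty t^{p-2}\psi(t)\,dt<\infty$. Since $\psi$ is bounded and $N_n\ge c$, we have $N_nP(|Y|>N_n)\ge c2^{-k}y_k^{1-p}$ for $n\le n_k$. Hence the first $n_k$ terms of (2.16) add up to at least

$$c2^{-k}y_k^{1-p}\Lambda(n_k)\ge c2^k,$$

and Lemma 2.8 applies. ∎

**Proof of Theorem 1.2.** Assume (1.9). Take $\eta=1$ and $\gamma_j=\inf\{N_n:j(n)\ge j\}$. This sequence is positive and nondecreasing, and (2.8) follows from the assumption on $M$. By (1.9) and (2.2), $\gamma_j/(\log\Lambda_j)^{1/\lambda}\to\infty$.

For bounded $Y$, the series (2.9) has only finitely many nonzero terms. For $\lambda<\infty$ and large $j$,

$$E[Y^2I(|Y|>a\gamma_j)]\le C\exp(-c\gamma_j^\lambda)\le C\Lambda_j^{-2},$$

and $\sum_j1/(M_j\Lambda_j^2)<\infty$. So (2.9) holds in this case too.

Conversely, let the bandwidths be regular and let (1.9) fail. Again we may assume $\liminf N_n>0$. If $\lambda=\infty$, then $N_n$ is bounded, and (2.16) holds with $|Y|=1+\sup N_n$ because $\Lambda$ is unbounded.

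If $\lambda<\infty$, there are $C_0$ and a subsequence $n_k$ with $\max_{l\le n_k}N_l^\lambda\le C_0\log\Lambda(n_k)$. Take $P(|Y|>t)=\exp(-t^\lambda/(2C_0))$. The first $n_k$ terms of (2.16) add up to at least $c\Lambda(n_k)^{1/2}\to\infty$. In both cases Lemma 2.8 applies. ∎

**Proof of Theorem 1.3.** Under (1.10), $\Lambda$ is bounded. Then (a) implies (c) by Theorem 1.1, (c) clearly implies (b), and (b) implies (a) by Lemma 2.7.

Suppose that (1.10) fails. The function $h^dM(1/h)$ is continuous and tends to $0$ with $h$. So we can choose $h_n\to0$ with $N_n=1+\log\Lambda(n)$ for large $n$. These bandwidths are regular and violate (1.8) for every $p>1$. By Theorem 1.1, $m_n$ is not strongly consistent on any $\mathcal L_p$.

It remains to prove weak consistency. Let $r=\min(p,2)$, $K_n=K((X-x)/h_n)$, and let $U_n$ be the ratio in (2.10). The inequality of von Bahr and Esseen ([13]), (2.4) and Lemma 2.2 give, for a.e. $x$,

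$$E|U_n-EU_n|^r\le C(nEK_n)^{1-r}\,\frac{E[|Y|^rK_n]}{EK_n}\le C(x)N_n^{1-r}\to0.$$

Also $EU_n\to m(x)$ by Lemma 2.2. Applying this to $Y$ and to the constant $1$ shows that $m_n(x)\to m(x)$ in probability for a.e. $x$. ∎
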